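\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\stree}{\mathcal{S}}
\newcommand{\ustree}{\mathcal{S}_{\mathrm{u}}}
\newcommand{\class}{\mathfrak{S}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\qrob}{\mathbf{Q}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\inode}{\hat\delta^{m}_{\mathrm{int}}}
\newcommand{\einode}{\bar\delta_{\mathrm{int}}}
\newcommand{\dg}{d_{\mathrm{g}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{On the minimax sample complexity of internode distance methods under the multispecies coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several widely used species tree methods, including NJst and ASTRID, replace a collection of gene trees by a single matrix of average graph distances. We determine how many genes this reduction costs under the multispecies coalescent. For species trees with $n$ leaves and branch lengths at least $f\le 1$, the number of genes necessary and sufficient to recover the tree from the matrix with probability $1-\eps$ is, up to absolute constants,
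\[
\min\{f^{-1},\sqrt n\}\; f^{-2}\log(n/\eps).
\]
The lower bound is information-theoretic: it holds for every function of the matrix. Since order $f^{-2}\log(n/\eps)$ genes are necessary and sufficient when the gene tree topologies are kept, averaging loses a factor of order exactly $\min\{f^{-1},\sqrt n\}$. The upper bound is attained by the four-point method and by balanced minimum evolution. The lower bound comes from a connection with the gap Hamming problem of communication complexity.
\end{abstract}

\section{Introduction}

The genealogies of different loci need not agree with each other or with the species tree. A major cause is incomplete lineage sorting, for which the standard model is the multispecies coalescent (MSC)~\cite{RY}. Summary methods estimate the species tree from gene trees, and two families of them are in common use. Quartet methods such as ASTRAL~\cite{astral} count the topologies that the gene trees induce on sets of four species. Internode distance methods such as NJst~\cite{njst} and ASTRID~\cite{astrid} average the graph distance between each pair of species over the genes, and pass the resulting matrix to a tree-building algorithm.

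Both families are statistically consistent~\cite{astral,Kreidl,ADR}, so the comparison turns on how many genes they need. Shekhar, Roch and Mirarab~\cite{SRM} proved that exact ASTRAL needs $\Theta(f^{-2}\log n)$ genes, where $n$ is the number of species and $f$ is the shortest branch length. On the basis of simulations they conjectured that $O(f^{-2})$ genes also suffice for NJst. Roch~\cite{Roch} then showed that, with $m$ genes, an internode distance can have variance of order $n/m$. He pointed out that correlations might cancel much of this variance, and suggested that a fast-converging tree-building algorithm might bring internode distance level with ASTRAL. He left the sample complexity of this class of methods as an open problem.

We solve this problem up to absolute constants, simultaneously in $n$, $f$ and the error probability. The anticipated cancellations do occur, and for fixed $f$ a logarithmic number of genes is enough. However, no algorithm applied to the matrix can match ASTRAL. When $n\ge f^{-2}$, every such algorithm needs order $f^{-3}\log n$ genes. When $n\le f^{-2}$, it needs order $\sqrt n\,f^{-2}\log n$. The information is lost in the averaging step, before any tree is built.

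Section~\ref{sec:defs} contains the definitions and the two theorems, and Section~\ref{sec:disc} discusses their consequences and related work. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\section{Definitions and results}\label{sec:defs}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Constants with subscripts are fixed.

\paragraph{The multispecies coalescent}
A \emph{species tree} $(\stree,\Gamma)$ is a rooted binary tree $\stree$ with $n$ labeled leaves and with branch lengths $\Gamma$ in coalescent units. Its unrooted topology is $\ustree$. Each branch is a \emph{population}, and there is one more population, of infinite length, above the root. One lineage starts at each leaf and moves towards the root. Every pair of lineages in the same population merges at rate $1$. A \emph{gene tree} is the unrooted topology of the resulting genealogy. The gene trees $\tree_1,\dots,\tree_m$ are independent and known without error. We write $\class(n,f)$ for the set of species trees on $n$ leaves whose branches all have length at least $f$.

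We use two standard properties of the model. The lineages in a population are \emph{exchangeable}. The model is also \emph{sampling consistent}: any subset of the lineages evolves as it would if the others were absent.

\paragraph{Internode distance}
Let $\dg^{\tree}(x,y)$ be the number of edges between $x$ and $y$ in $\tree$. The \emph{internode distance} and its mean are
\[
\inode(x,y)=\frac1m\sum_{j=1}^m \dg^{\tree_j}(x,y),
\qquad
\einode(x,y)=\expec\bigl[\inode(x,y)\bigr].
\]
An \emph{internode distance method} is any map, possibly randomized, from the matrix $\inode$ to unrooted topologies. It may depend on $n$, $f$ and $m$, it sees the matrix exactly, and its running time is unrestricted.

The mean $\einode$ is the path metric of an edge weighting of $\ustree$~\cite{Kreidl,ADR}. For distinct species define the \emph{four-point statistic}
\[
\hat\Delta(x,y,w,z)=\inode(x,w)+\inode(y,z)-\inode(x,y)-\inode(w,z),
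\]
and let $\bar\Delta(x,y,w,z)$ be its mean. If $\ustree$ displays the quartet $xy|wz$, then $\bar\Delta(x,y,w,z)$ is twice the weight of the middle path of this quartet.

We consider two specific methods. The \emph{four-point method} resolves each quartet by the pairing with the smallest sum of distances, and returns the tree that displays all these quartets if there is one. It runs in polynomial time (see e.g.~\cite{Steel}). \emph{Balanced minimum evolution} (BME)~\cite{Pauplin,DG} returns a binary tree $T$ that minimizes
\[
\sum_{\{x,y\}} 2^{1-\dg^T(x,y)}\,\inode(x,y).
\]
ASTRID optimizes this criterion heuristically when it is run with FastME.

\paragraph{Main results}
Let $n\ge4$, $0<f\le1$ and $0<\eps\le1/4$, and put
\[
L_*=\min\{f^{-1},\sqrt n\}.
\]

\begin{thm}[Lower bound for all internode distance methods]\label{thm:lower}
There is an absolute constant $c_*>0$ such that, if
\[
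1\le m\le c_*\,L_*\,f^{-2}\log(n/\eps),
\]
then for every internode distance method there is a species tree in $\class(n,f)$ on which the method fails to return $\ustree$ with probability greater than $\eps$.
\end{thm}

\begin{thm}[Matching upper bound]\label{thm:upper}
There is an absolute constant $C_*$ such that the following holds for every species tree in $\class(n,f)$ and every $0<\theta<1$. If
\[
m\ge C_*\,\theta^{-2}L_*\,f^{-2}\log(n/\eps),
\]
then with probability at least $1-\eps$,
\begin{equation}\label{eq:relative}
|\hat\Delta(x,y,w,z)-\bar\Delta(x,y,w,z)|\le\theta\,\bar\Delta(x,y,w,z)
\quad\text{whenever $\ustree$ displays $xy|wz$}.
\end{equation}
If \eqref{eq:relative} holds with $\theta=1/40$, then the four-point method and BME both return $\ustree$.
\end{thm}

\noindent The minimax sample complexity of internode distance methods is therefore $\Theta(L_*f^{-2}\log(n/\eps))$. For methods that see the gene trees it is $\Theta(f^{-2}\log(n/\eps))$, by~\cite[Theorem~2.1]{SRM} and the elementary Lemma~\ref{lem:baseline} below.

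\section{Discussion}\label{sec:disc}

\paragraph{Practical implications}
Theorem~\ref{thm:lower} applies to NJst, to ASTRID with any tree-building step, and to the fast-converging algorithms~\cite{ESSW} proposed for this purpose in~\cite{Roch}. None of them has a guarantee of the form $f^{-2}(\log n)^{O(1)}$. In particular, the conjecture of~\cite{SRM} cannot hold with the dependence on $n$ that ASTRAL has. This does not conflict with the simulations in~\cite{SRM}, which have $n=8$ and hence bounded $L_*$. By Theorem~\ref{thm:upper}, BME already makes the best use of the matrix in the worst case, up to a constant factor.

The hard species trees contain a rapid radiation of order $L_*^2$ species. The radiation obscures short branches that lie below it, even though a long branch separates them from it. The loss can be avoided by restricting the gene trees to small sets of species \emph{before} averaging. For a set of $k$ species, Theorem~\ref{thm:upper} applies with a factor of at most $\sqrt k$. Taking a submatrix \emph{after} averaging remains subject to Theorem~\ref{thm:lower}.

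\paragraph{The impact of correlation}
Theorem~\ref{thm:upper} shows that the variance of order $n/m$ found in~\cite{Roch} is not an obstacle. All four-point statistics, including those of distant species, have small relative error at once.

Correlation is also what makes Theorem~\ref{thm:lower} delicate. A large variance can show that a particular statistic is unreliable. But a method sees $\binom n2$ exact, strongly dependent numbers, often more numbers than there are genes, and it could try to use some of them to subtract the noise from others. We show that this leads to a version of the gap Hamming problem: estimate the inner product of two random sign vectors from a short summary of each.

Chakrabarti and Regev~\cite{CR} proved that such an inner product stays spread out when each vector is confined to a large set. Hadar et al.~\cite{HLPS} gave an information-theoretic treatment of the problem. Rao and Yehudayoff~\cite{RaoY} proved upper bounds on the point probabilities of the inner product, and smoothness under shifts by $4$. Our argument owes its outline to this line of work. To obtain the factor $\log(n/\eps)$ we need \emph{lower} bounds on point probabilities, for a weighted inner product and at many standard deviations. We derive them from Beckner's inequality~\cite{Beckner} and a classical interpolation argument of Remez type.

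\paragraph{Gene tree estimation error and other limitations}
As in~\cite{Roch,SRM}, the gene trees are assumed to be correct and complete. The results concern the worst case over $\class(n,f)$, and the constants are far from optimized. The upper bound covers the exact minimizer of the BME criterion. We do not prove an upper bound for Neighbor-Joining or for local search.

\section{Lower bound for all internode distance methods}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. The plan is as follows.
\begin{itemize}
\item We place a balanced quartet with short branches under a branch of length $\log L$, and a radiation above that branch. In a fraction of order $1/L$ of the genes, two lineages of the quartet reach the radiation and end up at graph distance of order $L$.
\item Changing the topology of the quartet moves the summed distance matrix by $O(mf)$, in a single direction. The rare genes produce fluctuations of order $\sqrt{mL}$ in the same direction.
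\item The rest of the matrix carries only $O(L^2\log m)$ bits about the relevant choices made in these genes. This is too little to remove the fluctuations, so each gene is worth $f^2/L$ rather than $f^2$.
\end{itemize}

\paragraph{Setting for analysis}
A \emph{gadget} is a balanced tree on four species, called $1,2,3,4$, with all branches of length $f$, together with a \emph{stem} of length $t\ge1$ above its root. Its topology is $((1,2),(3,4))$ in \emph{state} $0$ and $((1,3),(2,4))$ in state $1$.

For one gene, let $\kappa$ be the number of lineages that leave the top of the stem, and call them $\alpha_1,\dots,\alpha_\kappa$ in uniformly random order. The \emph{forest} $\Phi$ is the ordered list of the rooted topologies that they carry. Its law in state $b$ is $\pi_b$. The \emph{reduced tree} $G$ is the gene tree in which $\alpha_1,\dots,\alpha_\kappa$ are treated as leaves. The gene tree is obtained by grafting $\Phi$ onto $G$. Given $\kappa$, the tree $G$ is independent of $\Phi$, and its law does not depend on the state.

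\begin{lemma}[Law of the forest]\label{lem:forest}
For every forest $\phi$ we have $|\log(\pi_1(\phi)/\pi_0(\phi))|\le Cf$. Moreover $\pi_b(\phi)\ge c$ if $\phi$ has one component, $\pi_b(\phi)\ge ce^{-t}$ if it has two, and $\pi_b(\kappa\ge2)\le6e^{-t}$.
\end{lemma}
\begin{proof}
With probability $e^{-2f}$, four lineages enter the stem. On this event, the unordered forest after one unit of time in the stem has a fixed law, which charges every forest. So at that time every forest has probability at least $c$, and its probabilities in the two states differ by at most $2f$. The remaining evolution and the random ordering are the same in both states, so they preserve the bound on the ratio. A forest with one component no longer changes, and one with two components is unchanged with probability $e^{-(t-1)}$. The last claim is a union bound over the six pairs.
\end{proof}

We will often change measure as follows. Suppose that two product measures $\prob$ and $\qrob$ differ in at most $r$ coordinates, and that in each of these the log-likelihood ratio is at most $Cf$ in absolute value. Each such coordinate has $\chi^2$-divergence $O(f^2)$. By Cauchy--Schwarz,
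\begin{equation}\label{eq:change}
\expec_{\qrob}[h]\ge e^{-Crf^2}\,\expec_{\prob}[h]^2
\qquad\text{for every $h$ with values in $[0,1]$}.
\end{equation}
As a first application we record the usual lower bound. The use of many small hard subtrees to gain a factor $\log n$ follows~\cite{SRM}.

\begin{lemma}[Baseline]\label{lem:baseline}
If a method with access to $\tree_1,\dots,\tree_m$ errs with probability at most $\eps$ on every tree of $\class(n,f)$, then $mf^2\ge c_1\log(n/\eps)$.
\end{lemma}
\begin{proof}
Take a tree in $\class(n,f)$ with $J=\lfloor n/4\rfloor$ gadgets in state $0$, each with $t=1$. (If $n=4$, the stem is the start of the root population.) Switching one gadget at a time gives $J$ distinct wrong topologies, and one of them is returned with probability at most $\eps/J$. That topology is returned with probability at least $3/4$ when it is the true one. Applying \eqref{eq:change} to the $m$ forests of the corresponding gadget gives $e^{Cmf^2}\ge 9J/(16\eps)$. The claim follows since $J/\eps\ge4$ and $J\ge n/7$.
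\end{proof}

We now construct the hard trees. Let $L$ be a power of two, larger than a suitable absolute constant, with
\begin{equation}\label{eq:Lrange}
L\le\min\{1/(100f),\ \sqrt n/4\}.
\end{equation}
Put $g=1/(100L)\ge f$. A \emph{cluster} is a complete binary tree with $L$ tips together with a branch above its root, all branches having length $g$. A \emph{block} is assembled from $L$ clusters.
\begin{itemize}
\item Its \emph{backbone} is a path $v_2,v_3,\dots,v_L$ directed towards the root, with branches of length $g$. Above $v_L$ is a branch of length $200$.
\item Clusters $1$ and $2$ hang from $v_2$, and cluster $i$ hangs from $v_i$ for $i\ge3$.
\item Each pendant branch of cluster $1$ is replaced by a gadget with stem length $t=\log L$.
\end{itemize}
A block has $L^2+3L\le2L^2$ species. Join $\lfloor n/(2L^2)\rfloor$ blocks and the leftover species into a binary tree, in any way, by branches of length $1$. The number of gadgets is
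\[
J\ge n/(4L)\ge\sqrt n .
\]
Let $\stree_0$ be this species tree with every gadget in state $0$. For $1\le i\le J$, let $\stree_i$ be obtained from it by switching gadget $i$ to state $1$. These trees belong to $\class(n,f)$ and have distinct unrooted topologies.

Fix a gadget and set $a=10^{-3}$. When $\kappa=2$, write $\ell=\dg^G(\alpha_1,\alpha_2)$. Call $G$ \emph{good} if $\kappa=2$, if $aL\le\ell\le L/a$, and if some edge of $G$ separates the block of the gadget from all other species.

\begin{lemma}[Long detours]\label{lem:detour}
Given $\kappa=2$, the reduced tree is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
We exclude four events. First, the expected time for any number of lineages to merge into one is less than $2$. So more than one lineage leaves the block with probability at most $0.01$.

Second, the path from the top of the stem to $v_L$ has length at most $2Lg=0.02$. So $\alpha_1$ and $\alpha_2$ merge below $v_L$ with probability at most $0.02$.

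Third, let $M$ count the coalescences in the block that involve an ancestor of $\alpha_1$ or $\alpha_2$, up to and including their merger. If they merge in the block, then $\ell=M+1$. Consider a coalescence among $k$ lineages that include the two distinct ancestors. It involves one of them with probability $(2k-3)/\binom k2\le4/k$, and it merges them with probability $1/\binom k2$. Since they merge only once, the coalescences with $k\le L$ contribute at most $2L$ to $\expec[M]$. The others contribute at most $2L^2\cdot4/L$. Hence $\expec[M]\le10L$ and $\prob[M\ge L/a]\le0.01$.

Finally we bound $M$ from below. Fix $2\le i<L$ and condition on the history in the earlier clusters and backbone branches. For a tip $x$ of cluster $i$, let $A_x$ be the event that the ancestors of $x$ and $\alpha_1$ merge in $(v_i,v_{i+1})$. Then $\prob[A_x]=1-e^{-g}$. If $x$ and $y$ have $r_{xy}$ common ancestral branches in the cluster, then $\prob[A_x\cap A_y]\le r_{xy}g^2+3g^2/2$, according to whether or not they merge below $v_i$. Also
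\[
\sum_{\{x,y\}}r_{xy}=\sum_{j=1}^{\log_2L}\frac L{2^j}\binom{2^j}2\le L^2 .
\]
By Bonferroni's inequality, $\prob[\bigcup_xA_x]\ge L(1-e^{-g})-2L^2g^2\ge1/200$. The number of backbone coalescences involving the ancestor of $\alpha_1$ thus dominates a binomial variable with parameters $L-2$ and $1/200$. For large $L$ it is less than $aL$ with probability at most $0.01$. Outside the four events, $G$ is good.
\end{proof}

\paragraph{Inner products given short summaries}
The next three lemmas do not involve trees. Give $\{\pm1\}^N$ the uniform probability measure. For $\omega\in\mathbb C^N$, let $T_\omega$ be the linear operator that multiplies each monomial $\prod_{j\in S}\eta_j$ by $\prod_{j\in S}\omega_j$. Beckner's two-point inequality and its tensorization~\cite{Beckner} state that
\begin{equation}\label{eq:beckner}
\|T_\omega h\|_{p/(p-1)}\le\|h\|_p
\end{equation}
for all $h$, when $1<p\le2$ and every $\omega_j$ equals $\ii\sqrt{p-1}$. The inequality extends to $\omega_j=\ii\rho_j$ with $\rho_j$ real and $|\rho_j|\le\sqrt{p-1}$. Indeed, for real parameters in $[-1,1]$ the operator is an average of sign flips, and so is a contraction of $L^p$.

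\begin{lemma}[Fourier decay on large product sets]\label{lem:fourier}
Let $\ell_1,\dots,\ell_N\in[aL,L/a]$. Let $A,A'\subseteq\{\pm1\}^N$ each have measure at least $e^{-a^4N/16}$, and let $(\eta,\eta')$ be uniform on $A\times A'$. Then
\[
\Bigl|\expec\exp\Bigl(\ii\xi\sum_j\ell_j\eta_j\eta_j'\Bigr)\Bigr|\le e^{-a^2L^2N\xi^2/4}
\qquad\text{for }|\xi|\le\frac{\pi a}{4L}.
\]
\end{lemma}
\begin{proof}
Assume $\xi\ne0$ and let $\mu,\mu'$ be the measures of $A,A'$. We have $e^{\ii\xi\ell_j\eta_j\eta_j'}=\cos(\xi\ell_j)(1+\omega_j\eta_j\eta'_j)$ with $\omega_j=\ii\tan(\xi\ell_j)$. The expectation therefore equals
\[
\frac{\langle T_\omega\mathbf 1_A,\mathbf 1_{A'}\rangle}{\mu\mu'}\prod_j\cos(\xi\ell_j).
\]
The product is at most $e^{-a^2L^2N\xi^2/2}$. Take $p=1+\tan^2(\xi L/a)$, so that $p\le2$ and $p-1\le2\xi^2L^2/a^2$. By H\"older's inequality and \eqref{eq:beckner}, the fraction has modulus at most
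\[
(\mu\mu')^{1/p-1}\le e^{a^4N(p-1)/8}\le e^{a^2L^2N\xi^2/4}.\qedhere
\]
\end{proof}

A mass function whose Fourier transform decays like a Gaussian cannot be very small at many points of an interval that carries much of its mass. After one convolution, it is not very small at any point of that interval.

\begin{lemma}[Local bounds]\label{lem:local}
There is a constant $C_1$ with the following property. Let $B\ge1$, $\sigma\ge\sqrt{C_1B}$ and $R=\sigma\sqrt B$. Let $X_1,X_2$ be independent integer-valued variables such that, for $i=1,2$,
\[
\prob[|X_i|\le R]\ge\tfrac12,
\qquad
|\expec e^{\ii\xi X_i}|\le e^{-\sigma^2\xi^2}+e^{-C_1B}/\sigma\quad\text{for }|\xi|\le\pi .
\]
Then for every integer $x$ with $|x|\le R$,
\[
e^{-2C_1B}/(2\sigma)\le\prob[X_1+X_2=x]\le1/\sigma .
\]
\end{lemma}
\begin{proof}
Put $\beta=e^{-C_1B}/\sigma$ and let $q$ be the mass function of $X_i$. The characteristic function of $X_i$ is within $\beta$ of a function $\varphi$ with $|\varphi(\xi)|\le e^{-\sigma^2\xi^2}$. For real $x$ set
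\[
F(x)=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\ii\xi x}\varphi(\xi)\,d\xi .
\]
Then $|q-F|\le\beta$ on the integers, $|F|\le1/(2\sqrt\pi\sigma)$, and $|F^{(r)}|\le r^{r/2}\sigma^{-r-1}$ for $r\ge1$. In particular $q\le1/\sigma$, which gives the upper bound.

We claim that $q<\beta$ at no more than $R/10$ integers of $[-R,R]$. Suppose otherwise, and let $r=\lceil100B\rceil$. For $C_1$ large we have $R\ge10r$. So we can choose $r$ such integers with consecutive gaps at least $s=\lfloor R/(10r)\rfloor\ge R/(20r)$. At each of them $|F|\le2\beta$. Lagrange interpolation with remainder gives, for all $|x|\le R$,
\begin{align*}
|F(x)|&\le2\beta\sum_{j=1}^r\frac{(2R/s)^{r-1}}{(j-1)!\,(r-j)!}+\frac{(2R)^r}{r!}\,\frac{r^{r/2}}{\sigma^{r+1}}\\
&\le2\beta\,(80e)^r+\frac1\sigma\bigl(2e\sqrt{B/r}\bigr)^r
\le2\beta\,(80e)^r+\frac{0.55^{\,r}}\sigma .
\end{align*}
For $C_1$ large, this forces $q(x)<1/(6R)$ at each of the at most $3R$ integers of $[-R,R]$. That contradicts $\prob[|X_i|\le R]\ge1/2$, and the claim follows.

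Now fix an integer $|x|\le R$. At least $R-1$ integers $y$ satisfy both $|y|\le R$ and $|x-y|\le R$. By the claim, at least $R-1-R/5\ge\sigma/2$ of them have $\prob[X_1=y]\ge\beta$ and $\prob[X_2=x-y]\ge\beta$. Summing over these $y$ gives the lower bound.
\end{proof}

\begin{lemma}[Shifting the inner product]\label{lem:shift}
There is a constant $C_2$ with the following property. Let $B\ge1$, $L\ge2$ and
\begin{equation}\label{eq:Nlarge}
N\ge C_2L^2\bigl(B+\log(LN)\bigr).
\end{equation}
For $1\le j\le2N$, let $\ell_j\in[aL,L/a]$ be an integer, and let $u_j\in\mathbb Z^d$ have entries bounded in absolute value by $L/a$, where $d\le2L^2$. Let $\eta_j,\eta'_j,\zeta_j$ be independent uniform signs, and set
\begin{equation}\label{eq:UK}
U=\sum_j\eta_ju_j,\qquad U'=\sum_j\eta'_ju_j,\qquad K=\sum_j(\ell_j\eta_j\eta'_j+2\zeta_j).
\end{equation}
Then for every $k\in4\mathbb Z$ with $|k|\le L\sqrt{NB}$, and every function $h$ with values in $[0,1]$,
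\[
\expec[h(U,U',K)]\ge e^{-B}\quad\Longrightarrow\quad\expec[h(U,U',K+k)]\ge e^{-C_2B}.
\]
\end{lemma}
\begin{proof}
Split the indices into two halves of size $N$, and write $K=K_1+K_2$ accordingly. Let $W$ consist of the four vectors $\sum\eta_j(u_j,\ell_j)$ and $\sum\eta'_j(u_j,\ell_j)$, with the sums taken over each half. Then $W$ determines $U$ and $U'$. Since $\eta_j\eta_j'\equiv\eta_j+\eta_j'-1\pmod4$, it also determines $K_1$ and $K_2$ modulo $4$. Put $X_i=\lfloor K_i/4\rfloor$ and $X=X_1+X_2$.

Given $W$, the four half-vectors of $\eta$ and $\eta'$ are independent, and each is uniform on a subset of $\{\pm1\}^N$, which we call its fiber. The $\zeta_j$ remain independent uniform signs. In particular $X_1$ and $X_2$ are conditionally independent.

Set $\sigma=aL\sqrt N/8$, $B'=CB$ and $R=\sigma\sqrt{B'}$. Unconditionally, each $K_i$ is a weighted sum of independent uniform signs, with variance $O(\sigma^2)$. By Hoeffding's inequality we can fix the constant in $B'$ so that
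\[
\prob[|X_i|>R/4]\le e^{-B}/20\qquad\text{and}\qquad|k|/4\le R/2 .
\]
Call $W$ \emph{regular} if all four fibers have measure at least $e^{-a^4N/16}$ and $\prob[|X_i|\le R\mid W]\ge1/2$ for $i=1,2$. Each of the four vectors takes at most $(2NL/a+1)^{2L^2+1}$ values. So the first requirement fails with probability at most
\[
4(2NL/a+1)^{2L^2+1}e^{-a^4N/16}\le e^{-B}/5,
\]
by \eqref{eq:Nlarge} with $C_2$ large. By Markov's inequality, the second fails with probability at most $e^{-B}/5$. Hence the event $\mathcal H$ that $W$ is regular and $|X|\le R/2$ has probability at least $1-e^{-B}/2$.

Fix a regular $W$. The conditional characteristic function of $X_i$ at $\xi$ has the same modulus as that of $K_i$ at $\xi/4$. For $|\xi|\le\pi a/L$, Lemma~\ref{lem:fourier} bounds this modulus by $e^{-\sigma^2\xi^2}$. For $\pi a/L\le|\xi|\le\pi$, the signs $\zeta_j$ bound it by
\[
\cos^N(\xi/2)\le e^{-N\xi^2/8}\le e^{-a^2N/L^2}\le e^{-C_1B'}/\sigma,
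\]
again by \eqref{eq:Nlarge}. The same condition gives $\sigma^2\ge C_1B'$. So Lemma~\ref{lem:local} applies with $B'$ in place of $B$, and for integers $|x|\le R/2$,
\[
\prob[X=x-k/4\mid W]\ge\tfrac12e^{-2C_1B'}\,\prob[X=x\mid W].
\]
Given $W$, the value of $K+k$ when $X=x-k/4$ equals the value of $K$ when $X=x$. Summing over $x$ and over regular $W$ yields
\[
\expec[h(U,U',K+k)]\ge\tfrac12e^{-2C_1B'}\,\expec[h(U,U',K);\mathcal H]\ge\tfrac14e^{-2C_1B'-B}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}}
We return to the trees $\stree_0,\dots,\stree_J$. The next lemma is the main step. It should be compared with \eqref{eq:change}, which would give $mf^2$ in the exponent.

\begin{lemma}[Cost of switching a gadget]\label{lem:switch}
There is a constant $C_0\ge100$ with the following property. Suppose that \eqref{eq:Lrange} holds and that
\begin{equation}\label{eq:regime}
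L\ge C_0,\qquad fL\le1/C_0,\qquad m\ge C_0L^3\log(2m).
\end{equation}
Then for every $1\le i\le J$ and every function $\psi$ of $\inode$ with values in $[0,1]$,
\[
\expec_{\stree_i}[\psi]\ge\tfrac34\quad\Longrightarrow\quad\expec_{\stree_0}[\psi]\ge\exp\bigl(-C_0(1+mf^2/L)\bigr).
\]
\end{lemma}
\begin{proof}
Write $\prob_0$ and $\prob_1$ for the laws under $\stree_0$ and $\stree_i$. Let $\kappa_j,\Phi_j,G_j$ refer to gadget $i$ in gene $j$. We regard $\psi$ as a function of $D=m\,\inode$, extended by $0$ wherever it is undefined.

\emph{Step 1: conditioning.}
Call gene $j$ \emph{common} if $\kappa_j=1$ and \emph{rare} otherwise. Call it \emph{paired} if $\Phi_j$ contains the two cherries $\{1,2\},\{3,4\}$ or the two cherries $\{1,3\},\{2,4\}$. Let $\cG$ record all the $G_j$, and which genes are paired. Exchanging the labels $2$ and $3$ maps $\pi_0$ to $\pi_1$ and preserves both classifications. So $\cG$ has the same law under $\prob_0$ and $\prob_1$. Given $\cG$, the forests are independent under $\prob_b$, and $\Phi_j$ has law $\pi_b$ conditioned on $\kappa_j$ and on whether gene $j$ is paired.

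Let $N=\lfloor cm/L\rfloor$ with $c$ small. By Lemmas~\ref{lem:forest} and~\ref{lem:detour}, and the inequalities of Markov and Chebyshev, the following all hold with probability at least $0.9$ when $C_0$ is large:
\begin{itemize}
\item at most $100m/L$ genes are rare;
\item at least $2N$ genes are rare, paired and have a good reduced tree;
\item at least $2N+cm$ common genes are paired, and at least $cm$ are not.
\end{itemize}
Also, $\expec_{\prob_1}[\psi\mid\cG]\ge1/2$ with probability at least $1/2$. All these properties therefore hold together with probability at least $0.4$. Fix such a value of $\cG$, and from now on let $\prob_b$ denote the conditional law. It suffices to prove that $\expec_{\prob_0}[\psi]\ge\exp(-C(1+mf^2/L))$.

Declare \emph{active} the first $2N$ rare paired genes with a good reduced tree, and the first $2N$ common paired genes. Number each group from $1$ to $2N$. All other genes are \emph{passive}.

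\emph{Step 2: the form of the matrix.}
Let $V$ be the symmetric matrix with entries $+1$ at the pairs $\{1,3\},\{2,4\}$, entries $-1$ at $\{1,2\},\{3,4\}$, and $0$ elsewhere.

Consider the $j$-th active rare gene. Its forest consists of two cherries, grafted at leaves $\alpha_1,\alpha_2$ of its reduced tree $G$. Let $\ell_j$ be the distance between these leaves. Put $\eta_j=1$ if species $1$ is at $\alpha_1$ and $\eta_j=-1$ otherwise, and define $\eta'_j$ in the same way from species $2$. Species $4$ is always in the cherry that does not contain $1$, and species $3$ in the cherry that does not contain $2$. So $(\eta_j,\eta'_j)$ encodes the four possible forests. For a species $z$ outside the gadget, let
\[
u_j(z)=\dg^G(\alpha_1,z)-\dg^G(\alpha_2,z),\qquad
r_j(z)=1+\tfrac12\bigl(\dg^G(\alpha_1,z)+\dg^G(\alpha_2,z)\bigr).
\]
The distances in this gene tree that involve the gadget are
\begin{gather*}
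\dg(1,z),\ \dg(4,z)=r_j(z)\pm\tfrac12\eta_ju_j(z),\qquad
\dg(2,z),\ \dg(3,z)=r_j(z)\pm\tfrac12\eta'_ju_j(z),\\
\dg(1,2)=\dg(3,4)=2+\tfrac12\ell_j(1-\eta_j\eta'_j),\\
\dg(1,3)=\dg(2,4)=2+\tfrac12\ell_j(1+\eta_j\eta'_j),\qquad
\dg(1,4)=\dg(2,3)=2+\ell_j .
\end{gather*}
Since $G$ is good, $|u_j(z)|\le\ell_j\le L/a$, and $u_j(z)$ is the same for all $z$ outside the block. So $u_j$ can be recorded in at most $2L^2$ coordinates.

The forest of a common gene is one of the $15$ rooted binary trees $\tau$ on $\{1,2,3,4\}$. The distance matrix of the gene is a matrix determined by its reduced tree, plus a matrix $V_\tau$. For $x,y$ in the gadget and $z$ outside it, $V_\tau(x,y)$ is the distance in $\tau$ and $V_\tau(x,z)$ is the depth of $x$ in $\tau$. Entries between two outside species are $0$. Let $\mathcal K_0$ and $\mathcal K_1$ be the sets of four rooted caterpillars with unrooted topology $12|34$ and $13|24$ respectively. Then
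\begin{equation}\label{eq:orbits}
V_{((1,2),(3,4))}-V_{((1,3),(2,4))}=2V,\qquad
\sum_{\tau\in\mathcal K_0}V_\tau-\sum_{\tau\in\mathcal K_1}V_\tau=4V .
\end{equation}
For the second identity, sum over either set. Each species has total depth $9$, the two pairs of the unrooted topology have total distance $10$, and the other four pairs have total distance $14$.

For the $j$-th active common gene, put $\zeta_j=1$ if its forest is $((1,2),(3,4))$ and $\zeta_j=-1$ otherwise. Let $Z_\tau$ count the passive common genes with forest $\tau$. With $U,U',K$ as in \eqref{eq:UK}, we obtain
\begin{equation}\label{eq:decomp}
D=D_0+D_1(U,U')+\sum_\tau Z_\tau V_\tau+\tfrac12KV .
\end{equation}
Here $D_1$ is a fixed linear map, and $D_0$ depends only on $\cG$ and on the forests of the passive rare genes.

\emph{Step 3: the passive common genes differ by a shift.}
Under $\prob_b$, the vector $Z$ consists of two independent multinomials, with $2$ and $13$ cells. Each has between $cm$ and $m$ trials, and all cell probabilities are at least $c$. Let $\mathbf z^b$ be the mean of $Z$.

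The permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ preserve both states, so $\mathbf z^b$ is constant on the four caterpillars of each unrooted topology. The transposition $(23)$ exchanges $\mathbf z^0$ and $\mathbf z^1$. Rounding $\mathbf z^0-\mathbf z^1$ therefore gives an integer vector $\mathbf s$ of the following form. It equals $k_1$ on $\mathcal K_0$, $-k_1$ on $\mathcal K_1$, $k_2$ at $((1,2),(3,4))$, $-k_2$ at $((1,3),(2,4))$, and $0$ elsewhere. By \eqref{eq:orbits} and Lemma~\ref{lem:forest},
\begin{equation}\label{eq:k}
\sum_\tau\mathbf s_\tau V_\tau=\tfrac12kV,\qquad k=8k_1+4k_2\in4\mathbb Z,\qquad|k|\le C(mf+1).
\end{equation}
Thus adding $\mathbf s$ to $Z$ has the same effect on $D$ as adding $k$ to $K$.

Call a possible value $\mathbf z$ of $Z$ \emph{typical} if $\|\mathbf z-\mathbf z^1\|_\infty\le4\sqrt m$. By Chebyshev's inequality, $Z$ is typical with $\prob_1$-probability at least $3/4$. For typical $\mathbf z$, the vector $\mathbf z+\mathbf s$ has the correct two totals and lies within $5\sqrt m$ of $\mathbf z^0$. By Stirling's formula, $\prob_1[Z=\mathbf z]$ and $\prob_0[Z=\mathbf z+\mathbf s]$ are both between constant multiples of $m^{-13/2}$. Hence
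\begin{equation}\label{eq:multinomial}
\prob_0[Z=\mathbf z+\mathbf s]\ge c\,\prob_1[Z=\mathbf z]\qquad\text{for typical }\mathbf z .
\end{equation}

\emph{Step 4: absorbing the shift.}
Define a product law $\qrob_b$ on the forests as follows. The signs $\eta_j,\eta'_j,\zeta_j$ are independent and uniform. The passive rare genes are distributed as under $\prob_0$, and the passive common genes as under $\prob_b$. Then $\prob_b$ and $\qrob_b$ differ on at most $200m/L$ genes. By Lemma~\ref{lem:forest} and the symmetry between the two states, the log-likelihood ratio is $O(f)$ on each of them.

We have $\expec_{\prob_1}[\psi;Z\text{ typical}]\ge1/4$. So \eqref{eq:change} gives
\[
\expec_{\qrob_1}[\psi;Z\text{ typical}]\ge e^{-B},\qquad B=C(1+mf^2/L).
\]
Since $L^2N\ge cmL$, we can take the constant in $B$ so large that $B\ge1$ and $|k|\le L\sqrt{NB}$. Moreover $L^2B=CL^2+C(fL)^2m/L$ and $LN\le m$. So \eqref{eq:regime} implies \eqref{eq:Nlarge} when $C_0$ is large. For deterministic $u,u',x$ define
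\[
h(u,u',x)=\sum_{\mathbf z\text{ typical}}\prob_1[Z=\mathbf z]\;
\expec_{\prob_0}\Bigl[\psi\Bigl(D_0+D_1(u,u')+\sum_\tau\mathbf z_\tau V_\tau+\tfrac12xV\Bigr)\Bigr],
\]
where the expectation is over $D_0$. Under each $\qrob_b$, the variables $D_0$, $Z$ and $(U,U',K)$ are independent, and only the law of $Z$ depends on $b$. With uniform signs we thus have $\expec[h(U,U',K)]=\expec_{\qrob_1}[\psi;Z\text{ typical}]\ge e^{-B}$. Now restrict $\expec_{\qrob_0}[\psi]$ to the values $Z=\mathbf z+\mathbf s$ with $\mathbf z$ typical. By \eqref{eq:decomp}, \eqref{eq:k}, \eqref{eq:multinomial} and Lemma~\ref{lem:shift},
\[
\expec_{\qrob_0}[\psi]\ge c\,\expec[h(U,U',K+k)]\ge c\,e^{-C_2B}.
\]
A second use of \eqref{eq:change} gives $\expec_{\prob_0}[\psi]\ge e^{-CB}$, as required.
\end{proof}

It remains to choose $L$. Put $\lambda=\log(n/\eps)$. Suppose that $m\le c_*L_*f^{-2}\lambda$ and that some internode distance method errs with probability at most $\eps$ throughout $\class(n,f)$. By Lemma~\ref{lem:baseline}, $mf^2\ge c_1\lambda$. Let $\gamma=\min\{1/4,c_1\}/C_0$, and let $L$ be the power of two with
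\[
\gamma\lambda/2<mf^2/L\le\gamma\lambda .
\]
Then $C_0\le L\le\rho L_*$, where $\rho=2c_*/\gamma$. For $c_*$ small, this gives \eqref{eq:Lrange} and the first two conditions of \eqref{eq:regime}. It also gives $n\ge\rho^{-2}$, so that $\lambda>4C_0$.

For the third condition, note that $\log(2m)\le3\log(1/f)+\lambda$ and
\[
L_*^2\log\frac1f=L_*^2\log L_*+f^{-2}(fL_*)^2\log\frac1{fL_*}\le f^{-2}\,\frac{\log n+1}2\le f^{-2}\lambda .
\]
Hence $L^2\log(2m)\le4\rho^2f^{-2}\lambda\le(8\rho^2/\gamma)\,m/L$, which suffices for $c_*$ small.

Apply Lemma~\ref{lem:switch} with $\psi$ equal to the probability, given $\inode$, that the method returns the topology of $\stree_i$. Under $\stree_0$ these $J$ outputs are distinct errors, so
\[
\eps\ge Je^{-C_0(1+\gamma\lambda)}\ge\sqrt n\,e^{-C_0-\lambda/4}.
\]
Thus $\lambda/2\le\log(\sqrt n/\eps)\le C_0+\lambda/4$, which contradicts $\lambda>4C_0$. This proves Theorem~\ref{thm:lower}.\qed

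\section{Matching upper bound}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}, in three steps.
\begin{itemize}
\item Every four-point statistic is a sum of statistics of quartets whose middle path is a single edge of $\ustree$.
\item For such a quartet, let $\Lambda$ be the length of its middle path in a gene tree. The contribution of one gene has mean at least $f\,\expec[\Lambda]/2$ and variance $O(L_*\expec[\Lambda])$. It matters that the same quantity $\expec[\Lambda]$, which may be large, appears in both bounds.
\item Small relative errors in the four-point statistics force a BME tree to contain every cherry of $\ustree$.
\end{itemize}

\paragraph{Setting for analysis}
Suppose that $\ustree$ displays $xy|wz$ and that the middle path has an interior vertex. Choose a species $u$ that branches off at this vertex. Then $\ustree$ displays $xy|uz$ and $xu|wz$, both with shorter middle paths, and
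\[
\hat\Delta(x,y,w,z)=\hat\Delta(x,y,u,z)+\hat\Delta(x,u,w,z).
\]
By induction, it is enough to prove \eqref{eq:relative} when the middle path is one edge. Fix such a quartet.

A population is \emph{middle} if exactly two of the four species lie below it. There is one middle population, or two if the root subdivides the middle edge. Since $\hat\Delta(x,y,w,z)=\hat\Delta(w,z,x,y)$, we may assume that $x$ and $y$ lie below a middle population $e_0$. The populations above at least three of the four species form a path, the \emph{spine}, which ends with the root population. A \emph{quartet lineage} is a lineage ancestral to at least one of the four species.

Let $\Lambda\ge1$ be the number of edges of a gene tree that split the four species two against two. The contribution of this gene to $m\hat\Delta(x,y,w,z)$ is a variable $Y$, equal to $2\Lambda$, $-2\Lambda$ or $0$ according as the gene tree displays $xy|wz$, $xw|yz$ or $xz|yw$. Write $\bar\Delta=\expec[Y]$.

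\paragraph{Proof of Theorem~\ref{thm:upper}}
We first bound the mean.

\begin{lemma}[Signal]\label{lem:signal}
We have $\bar\Delta\ge f\,\expec[\Lambda]/2\ge f/2$.
\end{lemma}
\begin{proof}
Let $\cC$ be the event that two quartet lineages merge in a middle population. On $\cC$ the gene tree displays $xy|wz$. On $\cC^c$, the three or four species below the first spine population enter it in distinct, exchangeable lineages. Permuting these lineages preserves $\Lambda$ and permutes the three topologies transitively. Hence
\[
\bar\Delta=2\,\expec[\Lambda;\cC],\qquad
\expec[\Lambda;\cC^c,\ xy|wz]=\tfrac13\expec[\Lambda;\cC^c].
\]

For $0<t<f$, let $\mathcal N_t$ be the event that $x$ and $y$ are in distinct lineages at time $t$ of $e_0$. On $\mathcal N_t$, form a tree $\tree^{(t)}$ from the gene tree $\tree$ by pruning the subtree carried by the lineage of $y$ at that time, and regrafting it on the lineage of $x$ at that time. The two lineages merge at rate $1$. By sampling consistency, given the history up to time $t$, the tree $\tree^{(t)}$ has the law that the gene tree would have if they merged at time $t$. Therefore
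\[
\expec[\Lambda;\cC]\ge\int_0^f\expec\bigl[\Lambda(\tree^{(t)});\mathcal N_t\bigr]\,dt .
\]
Suppose that $\cC^c$ holds and that $\tree$ displays $xy|wz$. Then $\mathcal N_t$ holds. Let $p$ be the end of the middle path of $\tree$ on the side of $x$ and $y$. The pruned edge lies between $y$ and $p$, and the edge that receives the graft lies between $x$ and $p$. So the middle path gains the new vertex and loses at most the vertex $p$. Thus $\Lambda(\tree^{(t)})\ge\Lambda(\tree)$.

It follows that $\expec[\Lambda;\cC]\ge(f/3)\expec[\Lambda;\cC^c]$. Hence $\expec[\Lambda]\le(4/f)\expec[\Lambda;\cC]=2\bar\Delta/f$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
We have $\expec[\Lambda^2e^{c\Lambda/L_*}]\le CL_*\,\expec[\Lambda]$.
\end{lemma}
\begin{proof}
Call a coalescence \emph{marked} if one of the merging lineages is ancestral to exactly two of the four species, and let $M$ be the number of marked coalescences. Each edge of the rooted genealogy above exactly two of the four species ends at a marked coalescence, and at most one coalescence ends two such edges. So $M\le\Lambda\le M+1\le2M$.

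Reveal the coalescences one at a time, treating each population after those below it. Given the past and the population of the next coalescence, the merging pair is uniform among the $k$ lineages present. It is marked with probability at most $4/k$. In the spine, a lineage ancestral to exactly two of the species is always accompanied by another quartet lineage. There, the probability of being marked is at most $2k$ times the probability of merging two quartet lineages. There are three mergers of quartet lineages in all.

Given a threshold $k_0$, call a coalescence \emph{crowded} if $k>k_0$. At any stage, the conditional expected number of future marked coalescences that are not crowded is at most $6k_0$ in the spine. It is at most $2k_0$ in the middle populations, since each has at most $k_0$ uncrowded coalescences. We will write $M=M_1+M_2$ so that
\begin{itemize}
\item[(i)] at any stage, the conditional expected future increase of $M_1$ is at most $CL_*$;
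\item[(ii)] $\expec[e^{M_2/2}]\le C$.
\end{itemize}

If $L_*=\sqrt n$, take $k_0=\sqrt n$, $M_1=M$ and $M_2=0$. There are fewer than $n$ coalescences, so the crowded ones add at most $4\sqrt n$ to the bound in (i).

If $L_*=1/f$, take $k_0=2k_1$ with $k_1=\lceil16/f\rceil$. Let $M_1$ and $M_2$ count the uncrowded and the crowded marked coalescences. Then (i) holds, and we check (ii). Let $O_e$ be the number of lineages that leave a branch $e$. Whatever the number that enter, $\prob[O_e\ge k]$ is at most the probability that a sum of independent exponentials with rates $\binom j2$, $j\ge k$, exceeds $f$. Chernoff's bound with parameter $k(k-1)/4$ gives
\[
\prob[O_e\ge k]\le e^{k-fk(k-1)/4}\le e^{-3k}\qquad\text{for }k>k_1 .
\]
So $Y_e=(O_e-k_1)_+$ satisfies $\expec[e^{Y_e}]\le1+\nu$ with $\nu=e^{-32/f}$, conditionally on all populations treated before $e$. A population with child branches $e',e''$ has at most $Y_{e'}+Y_{e''}$ crowded coalescences. Let $S_i$ be the sum of $Y_e$ over the children of the middle populations and of the first $i$ spine populations. It has at most $6i$ terms, so $\expec[e^{S_i}]\le e^{6i\nu}$.

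Let $I$ be the index of the first spine population that ends with a single quartet lineage. No later spine population has a marked coalescence, so $M_2\le S_I$. The total time during which the spine holds at least two quartet lineages is dominated by a sum of three independent exponentials with rate $1$. Hence $\prob[I>i]\le8e^{-fi/2}$. By Cauchy--Schwarz and the inequality $(e^{s/2}-1)^2\le e^s-1$ for $s\ge0$,
\[
\expec[e^{M_2/2}]-1\le\sum_{i\ge1}\prob[I=i]^{1/2}(e^{6i\nu}-1)^{1/2}
\le C\sum_{i\ge1}\sqrt{i\nu}\,e^{-fi/4+3i\nu}\le C\sqrt\nu f^{-3/2}\le C,
\]
where we used $3\nu\le f/8$. This proves (ii).

In both cases, let $b$ be twice the bound in (i), rounded up to an integer. Apply Markov's inequality at the stage when $M_1$ reaches $jb$. This gives, for $j\ge1$,
\[
\prob[M_1\ge jb]\le2^{1-j}\,\prob[M_1\ge b]\le2^{1-j}\,\expec[M_1]/b .
\]
Since $e^{1/2}<2$, we obtain
\[
\expec[M_1^2e^{M_1/(2b)}]\le b\,\expec[M_1]\Bigl(e^{1/2}+\sum_{j\ge1}(j+1)^2e^{(j+1)/2}2^{1-j}\Bigr)\le CL_*\expec[\Lambda].
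\]
The lemma follows from this bound, from (ii), and from $\Lambda\le4\max\{M_1,M_2\}$ and $L_*\expec[\Lambda]\ge1$.
\end{proof}

We have $|Y|\le2\Lambda$ and $e^u\le1+u+u^2e^{|u|}/2$. So Lemmas~\ref{lem:signal} and~\ref{lem:noise} give, for $|s|\le c/L_*$,
\[
\log\expec[e^{s(Y-\bar\Delta)}]\le Cs^2L_*\expec[\Lambda]\le Cs^2L_*\bar\Delta/f .
\]
Chernoff's bound with $s=\pm c\theta f/L_*$ yields
\[
\prob\bigl[|\hat\Delta-\bar\Delta|>\theta\bar\Delta\bigr]\le2e^{-cm\theta^2f\bar\Delta/L_*}\le2e^{-cm\theta^2f^2/L_*}.
\]
A union bound over at most $n^4$ quadruples proves \eqref{eq:relative}.

By Lemma~\ref{lem:signal}, the internal edges of $\ustree$ have positive weight in $\einode$. Under \eqref{eq:relative}, the statistics $\hat\Delta(x,y,w,z)$ and $\hat\Delta(x,y,z,w)$ are therefore positive for every displayed quartet $xy|wz$. So the four-point method is correct. The claim about BME is deterministic.

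\begin{lemma}[Robustness of BME]\label{lem:bme}
Let $\bar d$ be the path metric of a binary tree $S$ with positive internal edge weights. Let $d$ be a symmetric array whose four-point statistics $\Delta$ satisfy \eqref{eq:relative} relative to $\bar d$ and $S$, with $\theta=1/40$. Then $S$ is the unique minimizer of the BME criterion for $d$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=3$ being trivial. Let $\{x,y\}$ be a cherry of $S$, and let $\mu$ be twice the weight of the adjacent internal edge. For all distinct $w,z\notin\{x,y\}$ we have $\Delta(x,y,w,z)\ge(1-\theta)\mu$. Put $r(z)=d(x,z)-d(y,z)$, so that
\[
r(w)-r(z)=\Delta(x,y,w,z)-\Delta(x,y,z,w).
\]
If $w$ and $z$ lie in different subtrees at the far end of that edge, both statistics are within $\theta\mu$ of $\mu$, and so $|r(w)-r(z)|\le2\theta\mu$. By the triangle inequality, $|r(w)-r(z)|\le4\theta\mu$ for all $w,z\notin\{x,y\}$.

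The weights $p_T(u,v)=2^{1-\dg^T(u,v)}$ satisfy $\sum_{v\ne u}p_T(u,v)=1$ for every binary tree $T$. Adding terms $t_u+t_v$ to $d(u,v)$ thus changes neither the minimizers nor the four-point statistics. Use this freedom to arrange that $d(x,\cdot)=0$ and that $d(y,z_0)=0$ for one $z_0\notin\{x,y\}$. Then for all distinct $w,z\notin\{x,y\}$,
\[
|d(y,z)|\le4\theta\mu,\qquad d(w,z)=d(y,z)-\Delta(x,y,w,z)\le-(1-5\theta)\mu .
\]

Suppose that $\{x,y\}$ is not a cherry of $T$. Form $T'$ by moving the leaf $y$ to the pendant edge of $x$. No weight $p_T(w,z)$ with $w,z\notin\{x,y\}$ decreases. The sum of these weights is $n/2-2+p_T(x,y)$, so it increases by at least $1/4$. The terms of the criterion that involve $y$ change by at most $8\theta\mu$ in total. So the criterion at $T'$ minus the criterion at $T$ is at most $-(1-5\theta)\mu/4+8\theta\mu<0$. Hence every minimizer has the cherry $\{x,y\}$.

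Return to the original $d$. In both $d$ and $\bar d$, replace $x$ and $y$ by one leaf whose row is the average of their rows. The new four-point statistics are averages of old ones, so the hypothesis holds for the reduced tree. On trees with the cherry $\{x,y\}$, the criterion equals $d(x,y)/2$ plus the criterion of the reduced problem. The induction hypothesis completes the proof.
\end{proof}

This proves Theorem~\ref{thm:upper}.\qed

\section{Conclusion}

Recovering a species tree from its internode distance matrix takes $\Theta(\min\{f^{-1},\sqrt n\}\,f^{-2}\log(n/\eps))$ genes in the worst case. Balanced minimum evolution attains this rate, and no choice of tree-building algorithm can close the gap to quartet methods. The lower bound uses the fact that all gene tree edges count equally. It remains open whether some other way of assigning lengths to the edges of a gene tree from its topology gives an averaged distance on which standard tree-building algorithms are as efficient as ASTRAL.

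\end{document}
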